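\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tabularx}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
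\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}

\begin{document}

\title{A Short Convergence Proof for Randomised Block Coordinate Douglas-Rachford Splitting on Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Mafakheri, Manton and Shames on the almost sure convergence of Randomised Block Coordinate Douglas-Rachford splitting for nonconvex problems. Two applications of the three-point identity yield a deterministic inequality for one step of the method, and the theorem follows by summing its expectation. No martingale convergence theorem is needed. The proof covers every step-size allowed by the original statement. It also shows that, for a small enough step-size, the unrelaxed method may update any positive fraction of the coordinates.
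\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{plitting} methods treat separately the two terms of a problem of the form
\begin{align}\label{eq: problem}
    \underset{\vx\in\RR^p}{\mbox{minimise}}\quad \varphi(\vx):=f(\vx)+g(\vx).
\end{align}
Here $f$ is smooth and $g$ is lower semicontinuous. Neither term has to be convex, or separable across the coordinates. Two familiar instances are the following.

\emph{Example 1} In sparse regression, $f(\vx)=\|M\vx-\vy\|^2$ and $g$ is the indicator of the vectors with at most $m$ nonzero entries.

\emph{Example 2} In sparse principal component analysis, $f(\vx)=-\|M\vx\|^2$ and $g$ is an $\ell_1$ penalty plus the indicator of the unit ball.

Randomised Block Coordinate Douglas-Rachford Splitting (RBC-DRS) applies the Douglas-Rachford (DRS) update to a random set of coordinates only. It serves as a model for computations in which some agents are idle in each round. The main theorem of Mafakheri, Manton and Shames \cite[Thm.~IV.4]{mms} concerns this method when more than half of the coordinates are updated and the step-size obeys an explicit bound. It states that, almost surely, a merit function converges, the residuals are square summable, and all limit points are stationary. Our aim is to prove this theorem by elementary means.

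\textbf{Related Works.} For convex problems, random coordinate versions of DRS are studied in \cite{iutzeler,combettes} through nonexpansiveness, which is not available for \eqref{eq: problem}. For nonconvex problems with full updates, Li and Pong \cite{lipong} proved subsequential convergence using the Douglas-Rachford merit function. Themelis and Patrinos \cite{themelis} simplified and sharpened their analysis by means of the Douglas-Rachford envelope of \cite{patrinos}.

Partial updates with a \emph{separable} nonconvex smooth term are treated by Latafat, Themelis and Patrinos \cite{latafat} for forward-backward splitting, and by Tran-Dinh et al.\ \cite{feddr} for DRS. When $f$ is not separable, an update of some coordinates can move all coordinates of its proximal point, and this creates a cross term that has to be controlled. The proof in \cite{mms}, which is the only earlier proof of the theorem that we know of, views the partial update as a full update plus noise and follows the noise through the merit function. Table~\ref{table: proofs} compares it with ours.

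Our argument is closest to \cite{themelis}. For a full update, the first half of the proof of Lemma~\ref{lemma: one step} is the computation that opens the proof of \cite[Thm.~4.1]{themelis}. We take the Bregman form of the envelope from \cite{ahookhosh,finito}. The plan of estimating an envelope for each fixed set of coordinates, and averaging only afterwards, comes from \cite{latafat}. What we add is the estimate of the cross term.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{table: proofs}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
Step & Proof in \cite{mms} & This Work\\
\hline\hline
One iteration & Three merit function estimates and monotonicity properties of the proximal map & The three-point identity, used twice\\
\hline
Sampling & A noise sequence, a variance bound, and conditioning on two successive $\sigma$-algebras & The probability that a coordinate is selected\\
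\hline
Almost sure limits & Robbins-Siegmund theorem, Markov's inequality, Borel-Cantelli lemma & A telescoping sum and a monotone sequence\\
\hline
Stationarity & Outer semicontinuity of the proximal map & Lower semicontinuity of $\varphi$\\
\hline
\end{tabularx}
\end{table}

\textbf{Our Contribution.}
\begin{itemize}
    \item We bound the change of the envelope when an arbitrary orthogonal projection is applied to the DRS update (Lemma~\ref{lemma: one step}). The cross term is small because the discarded part of the update is orthogonal to the part that is kept.
    \item We deduce \cite[Thm.~IV.4]{mms} under its original step-size condition (Theorem~\ref{thm: main}), without using any lemma of \cite{mms} or any convergence result for DRS.
    \item The same proof covers nonuniform sampling and sets of any size, and gives a rate for the residual (Remark~\ref{rem: sampling}).
\end{itemize}

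\textbf{Organisation}: Section~\ref{sec: notation} fixes the notation. Section~\ref{sec: algorithm} describes the method and its envelope. The theorem is stated and proved in Section~\ref{sec: analysis}, and Section~\ref{sec: conclusion} concludes. Two textbook facts are recalled in the Appendix.

\section{Notations and Preliminaries}\label{sec: notation}
\noindent We work in $\RR^p$ with the Euclidean inner product and norm, and write $[p]:=\{1,\dots,p\}$. For $\cC\subseteq[p]$, the orthogonal projection $P_{\cC}$ sets the coordinates outside $\cC$ to zero. Nothing below changes if the indices label blocks of coordinates. A function is \emph{$L$-smooth} if it has an $L$-Lipschitz gradient on the whole space. The proximal map is $\prox_{\gamma g}(\vs):=\argmin_{\vx}\{\gamma g(\vx)+\frac12\|\vx-\vs\|^2\}$. A point $\vu$ is \emph{stationary} for $\varphi$ if $\varphi(\vu)$ is finite and $\varphi(\vx)\ge\varphi(\vu)-o(\|\vx-\vu\|)$ as $\vx\to\vu$. This says that zero is a regular subgradient at $\vu$, and it implies $\boldsymbol{0}\in\partial\varphi(\vu)$ for the limiting subdifferential. Our $f$ and $g$ are called $\tilde f$ and $\tilde g$ in \cite{mms}.

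\section{The Algorithm and Its Envelope}\label{sec: algorithm}

\subsection{The randomised algorithm}
Fix $\vs^0\in\RR^p$, a step-size $\gamma>0$ and a relaxation parameter $\lambda>0$. Iteration $k$ of RBC-DRS is
\begin{equation}\label{eq: RBC-DRS}
\begin{aligned}
    \vu^k&\in\prox_{\gamma f}(\vs^k),\\
    \vv^k&\in\prox_{\gamma g}(2\vu^k-\vs^k),\\
    \vs^{k+1}&=\vs^k+\lambda P_{\cC^k}(\vv^k-\vu^k),
\end{aligned}
\end{equation}
where $\cC^k\subseteq[p]$ is random. We denote by $\cF_k$ the $\sigma$-algebra of the history before $\cC^k$ is drawn, so that $\vs^k,\vu^k,\vv^k$ are $\cF_k$-measurable. In \cite{mms} the method is displayed with $\lambda=1$ and analysed with $\lambda=p/|\cC^k|$. We keep $\lambda$ as a parameter in order to cover both.

\begin{assumption}\label{assp: problem}
The function $f$ is $L$-smooth, and $\ell\in\RR$ is such that $f+\frac{\ell}{2}\|\cdot\|^2$ is convex. The function $g:\RR^p\to\RR\cup\{+\infty\}$ is proper and lower semicontinuous, and $\inf\varphi>-\infty$.
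\end{assumption}

This is \cite[Assumption~IV.2]{mms} without the existence of a minimiser and the prox-boundedness of $g$, which we do not need to assume. Note that $\ell$ may be negative.

\subsection{The envelope}
Put $a:=\gamma L$ and $b:=\gamma\ell$. The Bregman distance of $h:=\frac12\|\cdot\|^2-\gamma f$ is
\[
    D(\vx,\vy):=h(\vx)-h(\vy)-\langle\nabla h(\vy),\vx-\vy\rangle .
\]
The descent lemma (Lemma~\ref{lemma: descent}) and the convexity of $f+\frac\ell2\|\cdot\|^2$ give, respectively, the two bounds
\begin{align}\label{eq: D bounds}
    \frac{1-a}{2}\|\vx-\vy\|^2\le D(\vx,\vy)\le\frac{1+b}{2}\|\vx-\vy\|^2 .
\end{align}
In particular, $a+b\ge0$.

Suppose that $a<1$. Then $\gamma f+\frac12\|\cdot-\vs\|^2$ is strongly convex, so $\vu=\prox_{\gamma f}(\vs)$ exists, is unique, and satisfies $\vs=\vu+\gamma\nabla f(\vu)$. Define
\begin{align}\label{eq: V}
    V(\vu):=\min_{\vx}\ \{\gamma\varphi(\vx)+D(\vx,\vu)\},
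\end{align}
which is $\gamma$ times the Douglas-Rachford envelope at $\vs$. The function being minimised is proper, lower semicontinuous and, by \eqref{eq: D bounds}, coercive. Hence the minimum is finite and attained. Moreover,
\begin{align}\label{eq: expand}
    \gamma\varphi(\vx)+D(\vx,\vu)=\gamma f(\vu)+\gamma g(\vx)+\langle\vs-\vu,\vx-\vu\rangle+\tfrac12\|\vx-\vu\|^2,
\end{align}
and this differs from $\gamma g(\vx)+\frac12\|\vx-(2\vu-\vs)\|^2$ by a term independent of $\vx$. The minimisers in \eqref{eq: V} are therefore exactly the points $\vv\in\prox_{\gamma g}(2\vu-\vs)$, and \eqref{eq: RBC-DRS} is well defined.

\section{Convergence Analysis}\label{sec: analysis}
\noindent We use the sampling rule of \cite{mms}.\footnote{The inclusion probability is printed as $1/p$ in \cite[Assumption~IV.3]{mms}. These probabilities must add up to $|\cC|$, and $|\cC|/p$ is the value used in the proof of \cite[Lemma~IV.7]{mms}.}

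\begin{assumption}\label{assp: sampling}
Given $\cF_k$, the set $\cC^k$ is uniformly distributed over the subsets of $[p]$ of a fixed size $|\cC|$. Thus $\PP(j\in\cC^k\mid\cF_k)=q:=|\cC|/p$ for every $j\in[p]$.
\end{assumption}

The theorem is phrased in terms of the merit function
\[
    \cL_\gamma(\vu,\vv,\vs):=f(\vu)+g(\vv)+\frac1\gamma\langle\vs-\vu,\vv-\vu\rangle-\frac1{2\gamma}\|\vv-\vu\|^2 .
\]

\begin{theorem}[{cf.\ \cite[Thm.~IV.4]{mms}}]\label{thm: main}
Suppose that Assumptions~\ref{assp: problem} and~\ref{assp: sampling} hold with $q>\frac12$, that $0<\lambda\le1/q$, and that $\gamma>0$ satisfies
\begin{align}\label{eq: step-size}
    (1+\gamma L)^2+\gamma L^2+\frac{5\gamma\ell}{2}+(1+\gamma)(1+\gamma\ell)^2(1-q)-\frac32<0 .
\end{align}
Then, with probability one, the iterates \eqref{eq: RBC-DRS} have the following properties.
\begin{enumerate}[label=\roman*.]
    \item $\cL_\gamma(\vu^k,\vv^k,\vs^k)$ and $\cL_\gamma(\vu^k,\vv^k,\vs^{k+1})$ converge to the same finite limit.
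    \item $\sum_{k}\|\vv^k-\vu^k\|^2<\infty$.
    \item The limit points of $(\vu^k)$ and $(\vv^k)$ coincide, and each of them is stationary for $\varphi$.
\end{enumerate}
\end{theorem}

Part (i) lists two sequences because the proof in \cite{mms} shifts the index of $\vs$ by one. We prepare the proof with two lemmas, which involve the constants
\[
    A:=1-a^2-\frac{\lambda(1+b)}{2},\qquad B:=a+b\ge0,\qquad \kappa:=\frac{\lambda}{(1+a)^2}.
\]

\begin{lemma}\label{lemma: one step}
Let Assumption~\ref{assp: problem} hold, with $a<1$ and $A\ge B$, and let $P$ be an orthogonal projection. Let $\vu=\prox_{\gamma f}(\vs)$, $\vv\in\prox_{\gamma g}(2\vu-\vs)$, $\vr=\vv-\vu$ and $\vu^+=\prox_{\gamma f}(\vs+\lambda P\vr)$. Then
\begin{align}\label{eq: one step}
    V(\vu^+)\le V(\vu)-\kappa A\|P\vr\|^2+\kappa B\|\vr\|^2 .
\end{align}
\end{lemma}

\begin{proof}
Set
\[
    \vd:=\vu^+-\vu,\qquad \ve:=\gamma\nabla f(\vu^+)-\gamma\nabla f(\vu),\qquad \vz:=\frac{\lambda}{1+a}(P\vr-\vr).
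\]
Then $\|\ve\|\le a\|\vd\|$, and subtracting the optimality conditions of $\vu^+$ and $\vu$ gives $\vd+\ve=\lambda P\vr$. Hence $\lambda\vr=\vd+\ve-(1+a)\vz$. Also, $\vz$ is orthogonal to $\vd+\ve$, so $\langle\vd-\ve,\vz\rangle=2\langle\vd,\vz\rangle$. Since $\nabla h(\vu^+)-\nabla h(\vu)=\vd-\ve$, the three-point identity (Lemma~\ref{lemma: three point}) reads
\begin{align}\label{eq: three point}
    D(\vu+\vw,\vu^+)=D(\vu+\vw,\vu)+D(\vu,\vu^+)-\langle\vd-\ve,\vw\rangle,\qquad \vw\in\RR^p .
\end{align}

The point $\vv$ attains the minimum defining $V(\vu)$, so $V(\vu^+)-V(\vu)\le D(\vv,\vu^+)-D(\vv,\vu)$. Taking $\vw=\vr$ in \eqref{eq: three point} and using \eqref{eq: D bounds}, we get
\begin{align}
    \lambda\big(V(\vu^+)-V(\vu)\big)
    &\le\frac{\lambda(1+b)}{2}\|\vd\|^2-\langle\vd-\ve,\ \vd+\ve-(1+a)\vz\rangle\nonumber\\
    &\le-A\|\vd\|^2+2(1+a)\langle\vd,\vz\rangle .\label{eq: first use}
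\end{align}
Taking $\vw=\vz$ instead, and using \eqref{eq: D bounds} on all three distances, we get
\[
    \frac{1-a}{2}\|\vz-\vd\|^2\le\frac{1+b}{2}\big(\|\vz\|^2+\|\vd\|^2\big)-2\langle\vd,\vz\rangle ,
\]
that is, $2(1+a)\langle\vd,\vz\rangle\le B(\|\vd\|^2+\|\vz\|^2)$. Thus \eqref{eq: first use} is at most $-(A-B)\|\vd\|^2+B\|\vz\|^2$. Finally, $\|\vd\|^2\ge\lambda\kappa\|P\vr\|^2$ because $\|\vd+\ve\|\le(1+a)\|\vd\|$, and $\|\vz\|^2=\lambda\kappa(\|\vr\|^2-\|P\vr\|^2)$. Substituting these and dividing by $\lambda$ gives \eqref{eq: one step}.
\end{proof}

\begin{lemma}\label{lemma: constants}
Under the hypotheses of Theorem~\ref{thm: main}, $a<1$ and $qA>B$.
\end{lemma}

\begin{proof}
With $R:=\gamma L^2+(1+\gamma)(1+b)^2(1-q)\ge0$, condition \eqref{eq: step-size} rearranges to
\begin{align}\label{eq: rearranged}
    2B+R<1-a^2-\frac{1+b}{2}.
\end{align}
Since $b\ge-a$, the right-hand side is at most $(1-a)(a+\frac12)$. Hence $a<1$, and so $1+b>0$. Using $\gamma L^2+\gamma(1+b)^2\ge2a(1+b)$ and $\lambda-1\le\frac{1-q}{q}\le2(1-q)$, we find
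\[
    R\ge(1-q)(1+b)(1+b+2a)\ge(1-q)(1+b)\ge\frac{\lambda-1}{2}(1+b).
\]
Now \eqref{eq: rearranged} gives $A>2B\ge0$, and therefore $qA>B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Write $V_k:=V(\vu^k)$ and $\vr^k:=\vv^k-\vu^k$. By Lemma~\ref{lemma: constants}, inequality \eqref{eq: one step} holds at every iteration with $P=P_{\cC^k}$. By \eqref{eq: D bounds} and \eqref{eq: V}, for all $\vx\in\RR^p$,
\begin{align}\label{eq: sandwich}
    \gamma\varphi(\vv^k)+\frac{1-a}{2}\|\vr^k\|^2\le V_k\le\gamma\varphi(\vx)+\frac{1+b}{2}\|\vx-\vu^k\|^2 .
\end{align}
In particular $V_k\ge\gamma\inf\varphi$. An upper bound on $V_k$ bounds $\vr^k$ by \eqref{eq: sandwich}, and then $V_{k+1}$ by \eqref{eq: one step}. By induction, each of these random variables is bounded, hence integrable.

Each coordinate is selected with probability $q$, so $\EE(\|P_{\cC^k}\vr^k\|^2\mid\cF_k)=q\|\vr^k\|^2$. Taking expectations in \eqref{eq: one step} and summing over $k$ gives
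\begin{align}\label{eq: sum}
    \kappa(qA-B)\,\EE\sum_{k=0}^\infty\|\vr^k\|^2\le V_0-\gamma\inf\varphi .
\end{align}
The series is therefore finite almost surely, which is (ii). From now on, fix an outcome for which it is finite.

By \eqref{eq: one step}, the sequence $V_k-\kappa B\sum_{j<k}\|\vr^j\|^2$ is nonincreasing. It is also bounded below, so $V_k$ has a finite limit. Setting $\vx=\vv^k$ in \eqref{eq: expand} shows that $\gamma\cL_\gamma(\vu^k,\vv^k,\vs^k)=V_k-\|\vr^k\|^2$, and replacing $\vs^k$ by $\vs^{k+1}$ adds $\lambda\|P_{\cC^k}\vr^k\|^2$. Since $\vr^k\to\boldsymbol{0}$, this proves (i).

Again because $\vr^k\to\boldsymbol{0}$, a subsequence of $(\vu^k)$ converges to a point $\vu^*$ exactly when the same subsequence of $(\vv^k)$ does. Along such a subsequence, \eqref{eq: sandwich} and the lower semicontinuity of $\varphi$ yield
\[
    \varphi(\vu^*)\le\varphi(\vx)+\frac{1+b}{2\gamma}\|\vx-\vu^*\|^2\qquad\text{for all }\vx\in\RR^p .
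\]
As $\varphi$ is proper, $\varphi(\vu^*)$ is finite and $\vu^*$ is stationary. This proves (iii).
\end{proof}

\begin{remark}\label{rem: sampling}
Apart from Assumption~\ref{assp: problem}, the last proof needs only $a<1$, $qA>B$ and $\EE(\|P_{\cC^k}\vr^k\|^2\mid\cF_k)\ge q\|\vr^k\|^2$. So (i)--(iii) hold for every sampling rule with $\PP(j\in\cC^k\mid\cF_k)\ge q>0$ for all $j$ and $k$, provided that
\[
    \gamma L<1\qquad\text{and}\qquad \gamma(L+\ell)<q\Big(1-\gamma^2L^2-\frac{\lambda(1+\gamma\ell)}{2}\Big).
\]
For any $q>0$ and $\lambda\in(0,2)$, this is true when $\gamma$ is small. For $\lambda=1$ it suffices that $\gamma L\le q/6$: one may always take $\ell=L$, and then $A\ge\frac{7}{18}$ and $B\le\frac q3$. In all these cases \eqref{eq: sum} gives $\min_{k<K}\EE\|\vv^k-\vu^k\|^2=\cO(1/K)$. An extension to nonuniform sampling is asserted without proof in \cite[Remark~IV.8]{mms}.
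\end{remark}

\begin{remark}
For $\lambda=1/q$, the restriction $q>\frac12$ cannot be removed. Let $f=0$ and let $g$ be the indicator of the origin. Then $\vr^k=-\vs^k$, and each selected coordinate of $\vs^k$ is multiplied by $1-1/q$. If $q\le\frac12$, the norm of the residual never decreases, whatever the step-size.
\end{remark}

\begin{remark}
In \cite[Thm.~IV.9]{mms}, the theorem is applied to a decentralised ADMM by taking $f(\vs)=\inf\{\sum_i f_i(\vx_i)\mid\cT(\vx)=\vs\}$, where $\cT$ copies the variable of each agent to the subgraphs containing that agent. If two subgraphs overlap, this $f$ is infinite outside a proper subspace and so is not smooth. That application needs a separate argument, and we make no claim about it here.
\end{remark}

\section{Conclusion}\label{sec: conclusion}
\noindent The almost sure convergence theorem for nonconvex RBC-DRS follows from the deterministic inequality \eqref{eq: one step}. In each step the envelope falls by at least a multiple of $\|P\vr\|^2$, up to an error that is a multiple of $\gamma(L+\ell)\|\vr\|^2$. Randomness is used only to ensure that the first quantity outweighs the second on average. For this reason the argument requires nothing of the sampling beyond a lower bound on the probability of selecting each coordinate.

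\section{Appendix}

\subsection{Background Lemmas}
The first fact below is obtained by integrating $\nabla f$ along a segment, and the second by expanding the definition of $D$.

\begin{lemma}[{Descent lemma \cite[Prop.~A.24]{bertsekas}}]\label{lemma: descent}
If $f$ is $L$-smooth, then for all $\vx,\vy\in\RR^p$,
\[
    f(\vx)-f(\vy)-\langle\nabla f(\vy),\vx-\vy\rangle\le\frac L2\|\vx-\vy\|^2 .
\]
\end{lemma}

\begin{lemma}[{Three-point identity \cite[Lemma~3.1]{chen}}]\label{lemma: three point}
If $D$ is the Bregman distance of a differentiable function $h$, then for all $\vx,\vy,\vz\in\RR^p$,
\[
    D(\vx,\vz)=D(\vx,\vy)+D(\vy,\vz)-\langle\nabla h(\vz)-\nabla h(\vy),\vx-\vy\rangle .
\]
\end{lemma}

\end{document}
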